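\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\pair}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Argmin}{\operatorname{Argmin}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
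\numberwithin{equation}{section}

\begin{document}

\title{\sffamily\LARGE Finite Length of Variable Bregman Proximal Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that Bregman proximal iterations in $\RR^m$ have finite length for every convex objective that has a minimizer, even when they converge to the boundary of the domain. No Kurdyka--\L ojasiewicz inequality is used. The reference kernel is separable and has a Bregman distance of at most quadratic growth; the Boltzmann--Shannon entropy is the main example. The kernels may change along the iterations, provided that they remain uniformly comparable to the reference kernel and that their variation is summable (a one-sided bound suffices for separable kernels, and a two-sided bound is assumed otherwise). For the entropy, summability is also necessary: under any nonsummable bound on the variation, the proximal point algorithm can diverge in $\RR^5$, with weighted entropies whose weights tend to $1$.
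\end{abstract}

\section{Introduction}
\noindent
Bregman monotonicity \cite{BBC03} and variable metric quasi-Fej\'er monotonicity \cite{CV13} were merged by Nguyen \cite{Ngu16}. In his framework, iteration $n$ of an algorithm uses its own kernel $f_n$, and the Bregman distance may grow from one iteration to the next by a factor $1+\eta_n$, where $\sum_n\eta_n<+\infty$. This yields convergence theorems for proximal point and forward-backward methods \cite{BC21,Ngu16,Ngu17}; see also \cite{BBT17} for a fixed kernel. Such arguments compare the iterates with a solution, and they leave two questions open. Is the total distance traveled by the iterates finite? And is the summability of $(\eta_n)_{n\in\NN}$ needed, for convex minimization in finite dimension, or is it an artifact of the proof?

For the fixed Euclidean kernel, the first question is answered by the theory of self-contracted curves. These have finite length when they are bounded \cite{DDDL15,MP91}, and they include the trajectories of the usual proximal and gradient methods \cite{BD22,DDDL15}. The theory extends to finite-dimensional normed spaces \cite{ST17}, to Riemannian manifolds \cite{DDDR18}, and to further metric spaces \cite{LOZ21,Zol18}. It does not cover the Kullback--Leibler divergence, which near the boundary of the orthant is not comparable to any symmetric function. The finite length theorems that we know for Bregman methods with boundary limits \cite{CFS26,CS26} allow nonconvex objectives, but they assume a scaled Kurdyka--\L ojasiewicz inequality, and the Kurdyka--\L ojasiewicz inequality can fail for convex functions \cite{BDLM10}. Some hypothesis on the kernel is unavoidable, since mirror descent can diverge for a continuous Legendre kernel \cite{BP22}.

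We answer both questions for the entropy, and the first one for a class of kernels. Let $f$ be a separable kernel on $\RR^m$ whose Bregman distance grows at most quadratically (Condition~\ref{c:Q}). Let the kernels $f_n$ be uniformly comparable to $f$ and have summable variation, in the one-sided sense of \cite{Ngu16} if they are separable and in a two-sided sense otherwise. We show that a sequence which is Bregman monotone with respect to its own future terms satisfies
\begin{equation}
\sum_{n\in\NN}\sqrt{D^f(x_{n+1},x_n)}\leq C\sup_{n\in\NN}\sqrt{D^f(x_n,x_0)},
\end{equation}
where $C$ depends only on the dimension and on the kernels (Theorem~\ref{t:main}). This gives finite length for proximal point and forward-backward iterations on solvable convex problems, and for the EM algorithm of emission tomography. In the other direction, for the entropy in dimension $m\geq 5$, no nonsummable sequence $(\eta_n)_{n\in\NN}$ guarantees even convergence (Theorem~\ref{t:div}). The hypothesis of \cite{Ngu16} is therefore exact in this setting (Corollary~\ref{c:dich}). The growth condition is exact as well among the power kernels on the orthant (Corollary~\ref{c:power}). We use the following terminology.

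\begin{definition}
Let $U\subset\RR^m$ be nonempty, open, and convex. A \emph{kernel} on $U$ is a lower semicontinuous convex function $g\colon\RR^m\to\left]-\infty,+\infty\right]$ which is differentiable and strictly convex on $\operatorname{int}\dom g=U$. Its \emph{Bregman distance} is
\begin{equation}
(\forall x\in\RR^m)(\forall y\in U)\quad D^g(x,y)=g(x)-g(y)-\pair{x-y}{\nabla g(y)}.
\end{equation}
The kernel is \emph{separable} if it is a sum of kernels in the individual coordinates, and \emph{Legendre} if $\|\nabla g\|$ tends to $+\infty$ at each boundary point of $U$. Following \cite{Ngu16}, we write $g\succcurlyeq h$ if $D^g\geq D^h$ on $U\times U$; by continuity along segments, the inequality then holds on $\overline U\times U$. For a convex function $\varphi$ and $x,y\in U$, we write $x=\prox_\varphi^gy$ if
\begin{equation}
\label{e:prox}
\nabla g(y)-\nabla g(x)\in\partial\varphi(x).
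\end{equation}
In this case $x$ is the unique minimizer of $\varphi+D^g(\cdot,y)$.
\end{definition}

Section~\ref{s:2} proves the length estimate. Section~\ref{s:3} constructs proximal sequences that follow a prescribed path, and uses them to produce the counterexamples. Section~\ref{s:4} draws the consequences for algorithms.

\medskip
\noindent{\bf Notation and background.}
$\Gamma_0(\RR^m)$ is the set of proper lower semicontinuous convex functions on $\RR^m$, and $\ell_+^1(\NN)$ is the set of nonnegative summable sequences. The \emph{length} of $(x_n)_{n\in\NN}$ is $\sum_n\|x_{n+1}-x_n\|$. If $g$ is a Legendre kernel on $U$ and $\varphi\in\Gamma_0(\RR^m)$ is bounded below with $U\cap\dom\varphi\neq\varnothing$, then $\prox_\varphi^g$ is defined on all of $U$ \cite{BBC03}. We use the Erd\H os--Szekeres theorem \cite{ES35}: any $k^2+1$ real numbers in a row contain a monotone subsequence of $k+1$ terms.

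\section{Variable Bregman self-contractedness}
\label{s:2}

\begin{condition}
\label{c:Q}
For $1\leq p\leq m$, $\vartheta_p$ is a kernel on an open interval $I_p$. Moreover, $U=I_1\times\cdots\times I_m$, $f\colon(\xi_p)_{1\leq p\leq m}\mapsto\sum_p\vartheta_p(\xi_p)$, and $\kappa\geq1$ is such that, for every $p$,
\begin{equation}
\label{e:Q}
(\forall(\xi,\zeta)\in I_p^2)(\forall t\in[0,1])\quad
t^2D^{\vartheta_p}(\zeta,\xi)\leq\kappa D^{\vartheta_p}\big(\xi+t(\zeta-\xi),\xi\big).
\end{equation}
\end{condition}

\begin{example}
\label{ex:Q}
The following kernels $\vartheta$ satisfy \eqref{e:Q} for some $\kappa$.
\begin{enumerate}
\item Kernels on $\RPP$ with $\vartheta''(\xi)=\xi^{-q}$, where $0\leq q<2$. The case $q=1$ contains the Boltzmann--Shannon entropy $\xi\ln\xi-\xi$.
\item The Fermi--Dirac entropy $\xi\ln\xi+(1-\xi)\ln(1-\xi)$ and the Hellinger kernel $-\sqrt{1-\xi^2}$.
\item The kernels $|\xi|^q$ on $\RR$, where $1<q\leq2$.
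\end{enumerate}
\end{example}
\begin{proof}
We have $D^\vartheta(\xi+h,\xi)/h^2=\int_0^1(1-s)\vartheta''(\xi+sh)ds$. In (i), this quotient is nonincreasing in $h>0$, and for $-\xi<h<0$ it lies between $\xi^{-q}/2$ and $\xi^{-q}/(2-q)$. So $\kappa=2/(2-q)$ works. Property \eqref{e:Q} survives affine changes of variable, restrictions, sums, and, with a new $\kappa$, multiplication of $\vartheta''$ by a function bounded between two positive constants. Hence (ii) follows from (i) with $q=1$ and $q=3/2$. In (iii), the quotient lies between two positive multiples of $(|\xi|+|h|)^{q-2}$.
\end{proof}

Let $\vartheta$ be any kernel on an interval, and let $\xi,\omega,\zeta$ be points of this interval with $\omega\neq\xi$ between $\xi$ and $\zeta$. Since $(\omega-\xi)(\vartheta'(\omega)-\vartheta'(\xi))\geq D^\vartheta(\omega,\xi)$,
\begin{equation}
\label{e:3pt}
D^\vartheta(\zeta,\xi)-D^\vartheta(\zeta,\omega)
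=D^\vartheta(\omega,\xi)+(\zeta-\omega)\big(\vartheta'(\omega)-\vartheta'(\xi)\big)
\geq\frac{\zeta-\xi}{\omega-\xi}D^\vartheta(\omega,\xi).
\end{equation}

\begin{lemma}
\label{l:basic}
Suppose that Condition~\ref{c:Q} is satisfied and let $B\subset U$ be bounded. Then the following hold:
\begin{enumerate}
\item For every $y\in U$, $D^f(\cdot,y)$ is bounded on $B$. In particular, $\dom f=\overline U$.
\item There exists $\sigma>0$ such that $D^f(x,y)\geq\sigma\|x-y\|^2$ on $B\times B$.
\item For every $z\in\overline U$, the sublevel sets of $D^f(z,\cdot)$ in $U$ are bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
It is enough to treat $m=1$. Write $d=D^f$.

(i): We have $d(\zeta,y)\leq4\kappa d((\zeta+y)/2,y)$ and, for $\zeta\in B$, these midpoints stay in a compact subset of $U$. The second claim follows by lower semicontinuity.

(ii): Fix $a<b$ in $U$. If $\xi<\zeta\leq a$, then \eqref{e:Q} and \eqref{e:3pt} give
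\[
(\zeta-\xi)\big(f'(\zeta)-f'(\xi)\big)\geq d(\zeta,\xi)
\geq\frac{d(b,\xi)}{\kappa(b-\xi)^2}(\zeta-\xi)^2
\geq\frac{d(b,a)}{\kappa(b-\xi)^2}(\zeta-\xi)^2.
\]
A symmetric bound holds to the right of $a$. So $f$ is strongly convex on bounded subintervals of $U$.

(iii): If $z\in U$ and $\omega=(z+\xi)/2$, then \eqref{e:3pt} and \eqref{e:Q} give $d(z,\xi)\geq d(z,\omega)+d(z,\xi)/(2\kappa)$. Thus $d(z,\xi)$, which increases as $\xi$ moves away from $z$, is multiplied by at least $1+1/(2\kappa)$ when $\xi-z$ doubles. If $z$ is an endpoint of $U$, use $d(z,\xi)\geq d(z',\xi)$ for $z'\in U$ between $z$ and $\xi$.
\end{proof}

The next definition takes the future of the sequence itself as the target set of Bregman monotonicity.

\begin{definition}
Let $(f_n)_{n\in\NN}$ be kernels on $U$ and let $(\varepsilon_n)_{n\in\NN}$ be in $\RP$. A sequence $(x_n)_{n\in\NN}$ in $U$ is \emph{self-contracted relative to $(f_n)_{n\in\NN}$ with errors $(\varepsilon_n)_{n\in\NN}$} if
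\begin{equation}
\label{e:SC}
(\forall n\in\NN)(\forall l>n)\quad D^{f_n}(x_l,x_{n+1})\leq D^{f_n}(x_l,x_n)+\varepsilon_n.
\end{equation}
When errors are not mentioned, they are zero.
\end{definition}

For $f_n=\|\cdot\|^2/2$ and zero errors, this is the notion studied in \cite{BD22,DDDL15}. Our plan is to show that a long sequence contains a certain finite configuration, and then to exclude that configuration. This strategy comes from Zolotov's work on metric spaces \cite{Zol18}; see also \cite{LOZ21}. The version below needs neither symmetry nor a triangle inequality.

\begin{lemma}
\label{l:chain}
Let $\rho(i,j)\geq0$ be defined for integers $0\leq i\leq j$, with $\rho(j,j)=0$ and $\rho(\cdot,j)$ nonincreasing. Let $\theta\in\left]0,1\right]$ and $N\in\NN$. A \emph{chain of order $N$} consists of integers $i_0<\cdots<i_N$ and numbers $0<r_1\leq\cdots\leq r_N$ such that
\begin{align}
&r_l\leq\rho(i_j,i_l)\leq2r_l&&(0\leq j<l\leq N),\label{e:C1}\\
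&\rho(i_0,i_l)-\rho(i_j,i_l)\leq\theta r_j&&(1\leq j<l\leq N).\label{e:C2}
\end{align}
If there is no such chain, then $\sum_{n\in\NN}\rho(n,n+1)\leq(26/\theta)^N\sup_{n\in\NN}\rho(0,n)$.
\end{lemma}
\begin{proof}
For an interval of integers $I=[a,b]$, set
\[
L(I)=\sum_{a\leq n<b}\rho(n,n+1)\quad\text{and}\quad
R(I)=\max_{a\leq i\leq j\leq b}\rho(i,j)=\max_{j\in I}\rho(a,j).
\]
Given a nonincreasing $\mu\colon I\to\RR$, a \emph{$\mu$-chain} is a chain in $I$ such that, for every $j\geq1$, $r_j\in2^{\mathbb Z}$ and $\mu(i_0)-\mu(i_j)\leq r_j$. Set $C_N=(26/\theta)^N$. We prove by induction on $N$ that
\begin{equation}
\label{e:ind}
\text{$I$ has no $\mu$-chain of order $N$}\quad\Rightarrow\quad
L(I)\leq C_N\big(R(I)+\mu(a)-\mu(b)\big).
\end{equation}
The lemma follows by taking $\mu=0$, $a=0$, and $b\to+\infty$. For $N=0$, \eqref{e:ind} is vacuous, since any one index is a chain of order $0$.

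Let $N\geq1$ and suppose that $I$ has no $\mu$-chain of order $N$. Set $b_0=b$. As long as $b_s>a$, let $b_{s+1}$ be the largest $i\in[a,b_s-1]$ such that $R([i,b_s])\leq2(\mu(i)-\mu(b_s))$, and let $b_{s+1}=a$ if there is none. Then
\begin{equation}
\label{e:blocks}
\sum_sR([b_{s+1},b_s])\leq R(I)+2\big(\mu(a)-\mu(b)\big).
\end{equation}
Fix one block $[a',b']=[b_{s+1},b_s]$ and set $R'=R([a',b'])$. For $a'<i<b'$, we have $R([i,b'])>2(\mu(i)-\mu(b'))\geq0$. These indices are therefore partitioned by the intervals
\[
J_r=\big\{i\;\big|\;a'<i<b',\ r\leq R([i,b'])<2r\big\},\qquad r\in2^{\mathbb Z},\ r\leq R'.
\]
Suppose that $J_r\neq\varnothing$, set $i^*=\max J_r$, and choose $k\in[i^*+1,b']$ with $\rho(i^*,k)=R([i^*,b'])$. Then
\begin{equation}
\label{e:anchor}
(\forall i\in J_r)\quad r\leq\rho(i,k)<2r\quad\text{and}\quad0\leq\mu(i)-\mu(k)<r.
\end{equation}
The function $\mu'=\mu+\theta^{-1}\rho(\cdot,k)$ is a sum of two nonincreasing functions on $J_r$. Suppose that $J_r$ contains a $\mu'$-chain of order $N-1$. Its numbers $r_j$ are powers of $2$ smaller than $2r$, hence at most $r$. Append $i_N=k$ and $r_N=r$. The inequality $\mu'(i_0)-\mu'(i_j)\leq r_j$ gives both \eqref{e:C2} for $l=N$ and $\mu(i_0)-\mu(i_j)\leq r_j$. Together with \eqref{e:anchor}, this produces a $\mu$-chain of order $N$, which is impossible.

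The induction hypothesis thus applies to $(J_r,\mu')$, and \eqref{e:anchor} gives
\[
L(J_r)\leq C_{N-1}(2r+r+r/\theta)\leq4C_{N-1}r/\theta.
\]
Moreover, $\rho(i^*,i^*+1)\leq2r$, $\rho(a',a'+1)\leq R'$, and the values of $r$ add up to at most $2R'$. Hence
\[
L([a',b'])\leq R'+2R'(2+4C_{N-1}/\theta)\leq13C_{N-1}R'/\theta.
\]
Summing over the blocks and using \eqref{e:blocks}, we obtain \eqref{e:ind}.
\end{proof}

The next lemma is needed only for nonseparable kernels $f_n$.

\begin{lemma}
\label{l:rank}
Suppose that Condition~\ref{c:Q} is satisfied and let $c\in\left]0,1\right]$. Then there exist $K\in\NN$ and $\theta\in\left]0,1\right]$, depending only on $(m,\kappa,c)$, for which the following situation is impossible: $y_0,\ldots,y_K$ is a coordinatewise monotone sequence in $U$, $F=D^f(\cdot,y_0)$, $0<r_1\leq\cdots\leq r_K$, and $A_1,\ldots,A_K$ are affine functions such that, for all $j\geq1$ and $l>j$,
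\begin{equation}
\label{e:aff}
A_j\leq F\ \text{on}\ U,\qquad cr_j^2\leq A_j(y_j)\leq F(y_j)\leq r_j^2,\qquad
0\leq A_j(y_l)\leq\theta r_jr_l.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that the situation occurs, with $\theta<c/4$. We fix $\theta$ at the end, and $K$ is taken large in terms of $(m,c,\theta)$.

After translating and reflecting the coordinates, $y_0=0$ and $y_j=(a_{j,p})_p$, where $0\leq a_{1,p}\leq\cdots\leq a_{K,p}$. Set $F_p=D^{\vartheta_p}(\cdot,0)$. By \eqref{e:Q},
\begin{equation}
\label{e:Qp}
F_p(a')\leq\kappa(a'/a)^2F_p(a)\quad\text{whenever}\quad0<a\leq a'\in I_p.
\end{equation}
Let $(\lambda_{j,p})_p$ be the gradient of $A_j$. Since $A_j(0)\leq\sum_p\inf_{\xi\in I_p}(F_p(\xi)-\lambda_{j,p}\xi)$, we can split $A_j$ into a sum of affine functions $A_{j,p}\leq F_p$ of the individual coordinates. In particular, $A_{j,p}(0)\leq0$. For $l\geq j$, the numbers $A_{j,p}(a_{l,p})$ have a nonnegative sum over $p$, and their positive parts add up to at most $r_l^2$. Thus
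\begin{equation}
\label{e:star}
(\forall l\geq j)\quad|A_{j,p}(a_{l,p})|\leq r_l^2\quad\text{and}\quad\lambda_{j,p}a_{l,p}\geq-r_l^2.
\end{equation}

\emph{Step 1: the numbers $r_j$ grow geometrically.}
Suppose that $1\leq i<k$ and $r_k\leq2r_i$. For $i\leq j<k$, \eqref{e:aff} and \eqref{e:star} yield
\[
\frac{cr_k^2}{8}\leq\frac{cr_j^2}{2}\leq A_j(y_j)-A_j(y_{j+1})
\leq r_k^2\sum_{p\colon a_{k,p}>0}\frac{a_{j+1,p}-a_{j,p}}{a_{k,p}}.
\]
Summing over $j$ gives $k-i\leq8m/c$. We may therefore pass to a subsequence, keeping $y_0$, along which $r_j\leq\theta r_{j+1}$.

\emph{Step 2: two kinds of coordinates.}
Set $e_{j,p}=a_{j,p}/r_j$. A sufficiently long sequence of nonnegative numbers $(e_j)$ has a subsequence of any prescribed length of one of the following kinds:
\[
\text{slow:}\quad0<e_i\leq2e_j\ \text{for all}\ i\leq j;\qquad
\text{fast:}\quad e_{j+1}\leq\theta e_j\ \text{for all}\ j.
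\]
Indeed, we may assume that it is identically zero, or else positive and monotone. A positive nondecreasing sequence is slow. A positive nonincreasing one either stays within a factor $2$ for a long stretch, or is halved at bounded intervals. Applying this to each $p$ in turn, we retain indices relabeled $1,\ldots,m+3$ along which each $(e_{j,p})_j$ is slow or fast, and is either positive or identically zero. Let $P$ be the set of slow coordinates and let $J=\{2,\ldots,m+2\}$.

\emph{Step 3: estimates in one coordinate.}
Let $j<l$, $a=a_{j,p}>0$, and $a'=a_{l,p}$. By \eqref{e:Qp} and \eqref{e:star},
\begin{equation}
\label{e:slope}
2a\in I_p\quad\Rightarrow\quad
-r_j^2\leq\lambda_{j,p}a=A_{j,p}(2a)-A_{j,p}(a)\leq5\kappa r_j^2.
\end{equation}
We claim that $|A_{j,p}(a')|\leq5\kappa r_j^2a'/a$. The lower bound follows from \eqref{e:star}, since $A_{j,p}(a')=A_{j,p}(a)+\lambda_{j,p}(a'-a)\geq-r_j^2a'/a$. For the upper bound, use $A_{j,p}(a')\leq F_p(a')\leq4\kappa r_j^2$ if $a'\leq2a$, and use $A_{j,p}(a')\leq\lambda_{j,p}a'$ with \eqref{e:slope} otherwise.

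Now let $j\in J$ and $l>j$. The claim, and \eqref{e:Qp} applied to $a_{j-1,p}\leq a_{j,p}$, give
\begin{equation}
\label{e:fast}
(\forall p\notin P)\quad|A_{j,p}(a_{l,p})|\leq5\kappa\theta r_jr_l\quad\text{and}\quad
A_{j,p}(a_{j,p})\leq F_p(a_{j,p})\leq\kappa\theta^2r_j^2.
\end{equation}
For an identically zero coordinate, these bounds follow directly from \eqref{e:star}. If $p\in P$, then $a_{j+1,p}\geq a_{j,p}/(2\theta)\geq2a_{j,p}$. So \eqref{e:slope} applies, and
\begin{equation}
\label{e:slow}
(\forall p\in P)\quad|\lambda_{j,p}|a_{j,p}\leq5\kappa r_j^2\quad\text{and}\quad|A_{j,p}(0)|\leq6\kappa r_j^2.
\end{equation}

\emph{Step 4: a rank obstruction.}
The $(m+1)\times(m+1)$ matrix with entries
\[
G_{jl}=\sum_{p\in P}\frac{\lambda_{j,p}}{r_j}\,\frac{a_{l,p}}{r_l},\qquad(j,l)\in J^2,
\]
has rank at most $m$. By \eqref{e:aff}, \eqref{e:fast}, \eqref{e:slow}, and $A_{j,p}(0)\leq0$,
\[
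|G_{jl}|\leq10m\kappa\quad(l\leq j),\qquad
G_{jj}\geq c-m\kappa\theta^2,\qquad
|G_{jl}|\leq(1+6m\kappa)\theta\quad(l>j).
\]
In the expansion of $\det G$, every term except the diagonal one contains an entry with $l>j$. Hence $\det G>0$ if $\theta$ is small enough in terms of $(m,\kappa,c)$, a contradiction.
\end{proof}

We can now prove the length estimate.

\begin{theorem}
\label{t:main}
Suppose that Condition~\ref{c:Q} is satisfied. Let $0<\alpha\leq1\leq\beta$, let $(\eta_n)_{n\in\NN}\in\ell_+^1(\NN)$, set $\tau=\prod_n(1+\eta_n)$, and let $(f_n)_{n\in\NN}$ be kernels on $U$ such that
\begin{equation}
\label{e:var}
(\forall n\in\NN)\quad\beta f\succcurlyeq f_n\succcurlyeq\alpha f\quad\text{and}\quad(1+\eta_n)f_n\succcurlyeq f_{n+1}.
\end{equation}
Assume in addition that one of the following holds:
\begin{itemize}
\item[\textup{(a)}] Every $f_n$ is separable.
\item[\textup{(b)}] $(\forall n\in\NN)$ $(1+\eta_n)f_{n+1}\succcurlyeq f_n$.
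\end{itemize}
Let $(x_n)_{n\in\NN}$ be self-contracted relative to $(f_n)_{n\in\NN}$ with errors $(\varepsilon_n)_{n\in\NN}$. Then
\begin{equation}
\label{e:main}
\sum_{n\in\NN}\sqrt{D^f(x_{n+1},x_n)}\leq C\bigg(\sup_{n\in\NN}\sqrt{D^f(x_n,x_0)}+\sum_{n\in\NN}\sqrt{\varepsilon_n}\bigg),
\end{equation}
where $C$ depends only on $(m,\kappa,\beta/\alpha,\tau)$. In particular, if $(x_n)_{n\in\NN}$ is bounded and $\sum_n\sqrt{\varepsilon_n}<+\infty$, then $(x_n)_{n\in\NN}$ has finite length.
\end{theorem}
\begin{proof}
The last assertion follows from \eqref{e:main} and Lemma~\ref{l:basic}(i)--(ii).

We first remove the errors. Append to $x_n$ the coordinate $t_n=\sum_{k<n}\sqrt{\varepsilon_k}$, and add the kernel $t\mapsto t^2$ in this coordinate to $f$ and to each $f_n$. The hypotheses are preserved, and $(t_l-t_n)^2\geq(t_l-t_{n+1})^2+\varepsilon_n$ for $l>n$. So, at the cost of one dimension, we may assume that $\varepsilon_n=0$ for all $n$.

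Set $\pi_n=\prod_{k<n}(1+\eta_k)$, $g_n=f_n/(\beta\pi_n)$, and $\nu=\alpha/(\beta\tau)$. Then
\begin{equation}
\label{e:gn}
(\forall n\in\NN)\quad f\succcurlyeq g_n\succcurlyeq g_{n+1}\succcurlyeq\nu f.
\end{equation}
By \eqref{e:SC} and \eqref{e:gn}, $\rho(i,j)=\sqrt{D^{g_i}(x_j,x_i)}$ is nonincreasing in $i\leq j$. In view of Lemma~\ref{l:chain} and \eqref{e:gn}, it suffices to find $\theta$ and $N$, depending only on $(m,\kappa,\nu,\tau)$, for which $\rho$ has no chain of order $N$.

Since $\rho(\cdot,j)$ is nonincreasing, deleting indices from a chain, possibly including the first, leaves a chain. By the Erd\H os--Szekeres theorem, applied once per coordinate, it is thus enough to exclude chains of a suitable order $K$ for which the points $y_j=x_{i_j}$ form a coordinatewise monotone sequence. Consider such a chain. Set $F=D^f(\cdot,y_0)$ and $F_p(x)=D^{\vartheta_p}(\xi_p,y_{0,p})$ for $x=(\xi_p)_p$. By \eqref{e:C1}, \eqref{e:C2}, and \eqref{e:gn}, for $j\geq1$ and $l>j$,
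\begin{equation}
\label{e:small}
r_j^2\leq F(y_j)\leq4r_j^2/\nu\quad\text{and}\quad
\rho(i_0,i_l)^2-\rho(i_j,i_l)^2\leq4\theta r_jr_l.
\end{equation}

(a): Take $K=m+1$. For each $j\geq1$, some $p$ satisfies $F_p(y_j)\geq r_j^2/m$, and so one $p$ serves for two indices $j<l$. Set $g=g_{i_j}$. The relation $g\succcurlyeq\nu f$ holds in each coordinate separately. By \eqref{e:3pt}, every coordinate contributes a nonnegative amount to $D^g(y_l,y_0)-D^g(y_l,y_j)$. Keeping only coordinate $p$, and then using \eqref{e:Q}, we get
\begin{align*}
\rho(i_0,i_l)^2-\rho(i_j,i_l)^2
&\geq D^g(y_l,y_0)-D^g(y_l,y_j)
\geq\nu\,\frac{y_{l,p}-y_{0,p}}{y_{j,p}-y_{0,p}}\,F_p(y_j)\\
&\geq\nu\sqrt{F_p(y_j)F_p(y_l)/\kappa}
\geq\frac{\nu r_jr_l}{m\sqrt\kappa}.
\end{align*}
This contradicts \eqref{e:small} for $\theta=\nu/(5m\sqrt\kappa)$.

(b): Consider the affine functions
\[
A_j=\sum_{n=i_0}^{i_j-1}\big(D^{g_n}(\cdot,x_n)-D^{g_n}(\cdot,x_{n+1})\big).
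\]
Since $g_n\succcurlyeq g_{n+1}$, telescoping gives $A_j\leq D^{g_{i_0}}(\cdot,y_0)-D^{g_{i_j}}(\cdot,y_j)\leq F$ on $U$. By \eqref{e:SC}, each summand is nonnegative at $y_l$ for $l\geq j$. Hence \eqref{e:small} gives $0\leq A_j(y_l)\leq4\theta r_jr_l$ for $l>j$. Next, by (b), the kernels $h_n=\pi_n^2g_n$ satisfy $h_{n+1}\succcurlyeq h_n$. Telescoping in the opposite direction,
\[
\tau^2A_j(y_j)\geq\sum_{n=i_0}^{i_j-1}\big(D^{h_n}(y_j,x_n)-D^{h_n}(y_j,x_{n+1})\big)
\geq D^{h_{i_0}}(y_j,y_0)\geq r_j^2.
\]
Thus \eqref{e:aff} holds with $2r_j/\sqrt\nu$ in place of $r_j$ and with $c=\nu/(4\tau^2)$. This is impossible for the constants $K$ and $\theta$ of Lemma~\ref{l:rank}.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item Case (b) contains every fixed kernel comparable to $f$, separable or not. Applying the theorem to $(Lx_n+b)_{n\in\NN}$, with $L$ linear and injective, covers kernels $x\mapsto f(Lx+b)$, such as the entropy of the slack variables of a polytope.
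\item Let $x\colon\RP\to U$ be bounded, and suppose that $D^f(x(s),x(\cdot))$ is nonincreasing on $[0,s]$ for each $s$. Applying the theorem to finite samples shows that $x$ is rectifiable.
\item The proof gives a very large constant $C$. We do not know whether \eqref{e:var} suffices without (a) or (b).
\end{enumerate}
\end{remark}

\section{Bregman proximal sequences along a prescribed path}
\label{s:3}
\noindent
The next lemma builds a convex function from a path. As in the counterexamples of \cite{BDLM10,BP22}, the geometry is prescribed first, and the slopes are then made to decay quickly.

\begin{lemma}
\label{l:path}
Let $f=\sum_p\vartheta_p$ be a separable kernel on $U$, where each $\vartheta_p$ is of class $C^2$ with $\vartheta_p''>0$. Let $z\colon\RP\to U$ be a continuous path. Suppose that, for each integer $k\geq1$, there are $b_k\in\RR^m\smallsetminus\{0\}$, a positive diagonal matrix $W_k$, and $\delta_k>0$ such that $(\nabla f\circ z)'=-W_k^{-1}b_k$ on the \emph{leg} $[k-1,k]$ and
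\begin{equation}
\label{e:cut}
(\forall t\geq k)\quad\pair{b_k}{z(t)-z(k)}\leq-\delta_k\min\{t-k,1\}.
\end{equation}
Choose positive integers $N_1,N_2,\ldots$ successively, each sufficiently large in terms of the path and of the previous ones. Then there is a $1$-Lipschitz convex function $\varphi\colon\RR^m\to\RP$ such that the following hold:
\begin{enumerate}
\item $(\forall k\geq1)(\forall t\in[k-1,k])$ $b_k/N_k\in\partial\varphi(z(t))$.
\item $\varphi(x)=0$ whenever $\pair{b_k}{x-z(k)}\leq-\delta_k$ for all $k\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the $k$th leg, $z'=-\nabla^2f(z)^{-1}W_k^{-1}b_k$. So there are $0<\mu_k\leq M_k$ such that $-M_k\leq\pair{b_k}{z'}\leq-\mu_k$ there. Since $z$ is locally Lipschitz, we may enlarge $M_k$ so that $\|b_k\|\leq M_k$ and
\[
(\forall t\in[0,k-1])\quad\pair{b_k}{z(t)-z(k-1)}\leq M_k\min\{k-1-t,1\}.
\]
Set $\lambda_k=1/N_k$. We require $\lambda_kM_k\leq1$ and, for $1\leq j<k$, $\lambda_kM_k\leq2^{j-k}\lambda_j\min\{\delta_j,\mu_j\}$. In particular, $\sum_{j>k}\lambda_jM_j\leq\lambda_k\delta_k$.

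Let $\omega$ be the continuous function with derivative $\lambda_k\pair{b_k}{z'}$ on the $k$th leg and with limit $0$ at infinity. It is positive and decreasing, and $\omega(k)\leq\lambda_k\delta_k$. Set
\[
\ell_k\colon x\mapsto\omega(k)+\lambda_k\pair{b_k}{x-z(k)}\quad\text{and}\quad\varphi=\max\Big\{0,\sup_{k\geq1}\ell_k\Big\}.
\]
On the $k$th leg, $\ell_k\circ z=\omega$. For $t\geq k$, we have $\omega(k)-\omega(t)\leq\lambda_k\delta_k\min\{t-k,1\}$, and \eqref{e:cut} gives $\ell_k(z(t))\leq\omega(t)$. For $k\geq2$ and $t\leq k-1$,
\[
\ell_k(z(t))-\omega(k-1)\leq\lambda_{k-1}\mu_{k-1}\min\{k-1-t,1\}\leq\omega(t)-\omega(k-1).
\]
Hence $\varphi\circ z=\omega$, and $\ell_k$ supports $\varphi$ along the $k$th leg. This proves (i), and $\varphi$ is finite and $1$-Lipschitz because $\lambda_k\|b_k\|\leq1$. Finally, (ii) follows from $\omega(k)\leq\lambda_k\delta_k$.
\end{proof}

\begin{remark}
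\label{r:path}
In Lemma~\ref{l:path}, divide the $k$th leg into $N_k$ equal parts, and let $(x_n)_{n\in\NN}$ list the values of $z$ at the division points. Suppose that step $n$ belongs to the $k$th leg, and set $f_n=\sum_pw_{n,p}\vartheta_p$, where $w_{n,p}$ is the $p$th diagonal entry of $W_k$ if $b_{k,p}\neq0$, and is \emph{any} positive number if $b_{k,p}=0$. Then $\nabla f_n(x_n)-\nabla f_n(x_{n+1})=b_k/N_k$, and so $x_{n+1}=\prox_\varphi^{f_n}x_n$.
\end{remark}

The following construction has two mechanisms. Small oscillations of the weights push two coordinates arbitrarily close to zero, at almost no cost in \eqref{e:cut}. The return of these coordinates from the boundary then leaves enough room in \eqref{e:cut} for two other coordinates to oscillate many times, and thereby to drift by a fixed amount.

\begin{theorem}
\label{t:div}
Let $(\eta_n)_{n\in\NN}$ be a sequence in $\RP$ such that $\sum_n\eta_n=+\infty$. Then there exist a Lipschitz convex function $\varphi\colon\RR^5\to\RR$ with a minimizer in $\RPP^5$, a point $x_0\in\RPP^5$, and kernels
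\begin{equation}
f_n\colon(\xi_p)_{1\leq p\leq5}\mapsto\sum_{p=1}^5w_{n,p}(\xi_p\ln\xi_p-\xi_p)
\end{equation}
on $\RPP^5$ such that the following hold:
\begin{enumerate}
\item The weights lie in $[1/2,2]$, and $w_{n,p}\to1$ for every $p$.
\item $(\forall n\in\NN)$ $(1+\eta_n)f_n\succcurlyeq f_{n+1}$ and $(1+\eta_n)f_{n+1}\succcurlyeq f_n$.
\item The sequence $x_{n+1}=\prox_\varphi^{f_n}x_n$ is bounded and does not converge.
\end{enumerate}
\end{theorem}
\begin{proof}
We construct a path $z=(u_1,u_2,v_1,v_2,c)$ as in Lemma~\ref{l:path}, starting at $(1,1,1,1,1)$. A leg with vector $b$ and weights $w$ adds $-b_p/w_p$ to the logarithm of coordinate $p$. Unless stated otherwise, components of $b$ are $0$ and weights are $1$. On the $k$th leg, the $c$-component of $b_k$ is $-\tau_k$ for some \emph{tick} $\tau_k>0$. Thus $c\geq1$, and $c$ increases by at least $\tau_k$ on that leg.

\emph{Rounds.}
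Suppose that the two coordinates of one of the pairs $u$, $v$ have a common value $h$. A \emph{round} on this pair, with \emph{level} $h$, \emph{amplitude} $a\in\left]0,1/2\right]$, and \emph{bias} $\epsilon\in[-1/2,1/2]$, consists of four legs. On these legs, the components of $b$ in the pair are successively
\[
(a,-a),\qquad(0,0),\qquad(-a,a),\qquad(0,0),
\]
and on the third leg the weights of the pair are $((1+\epsilon)^{-1},(1-\epsilon)^{-1})$. We call the first and third legs \emph{active} and the other two \emph{rests}. After the round, both coordinates equal $he^{\epsilon a}$. During the round, they stay in $[he^{-a},he^a]$, and so they differ by at most $3ah$.

\emph{Stages.}
Set $V_0=1$ and, for $s\geq1$,
\[
\epsilon_s=2^{-s},\qquad a_s=8^{-s},\qquad K_s=16^s,\qquad V_s=a_s^2,\qquad q_s=9a_s^2.
\]
Define numbers $h_{s,j}$ backwards from $h_{s,4K_s}=V_s$ by
\begin{equation}
\label{e:tower}
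h_{s,j-1}=h_{s,j}\exp(-q_s/h_{s,j})\qquad(1\leq j\leq4K_s).
\end{equation}
Since $h_{s,j}\leq q_s$, we have $h_{s,j}\geq2h_{s,j-1}$. Stage $s$ begins with $v_1=v_2=V_{s-1}$, and with $u_1=u_2$ equal to $1$ for odd $s$ and to $e$ for even $s$. It has three phases.
\begin{itemize}
\item[I.] Perform $K_s'$ rounds on $v$, with bias $-\epsilon_s$ and amplitude $a_s'=\ln(V_{s-1}/h_{s,0})/(\epsilon_sK_s')$. They bring $v_1=v_2$ to $h_{s,0}$. The integer $K_s'$ is so large that $a_s'\leq1/2$ and, if $s\geq2$, $a_s'V_{s-1}\leq a_{s-1}'h_{s-1,0}$. Each leg of a round of level $h$ has tick $4a_s'\sqrt h$.
\item[II.] Perform $K_s$ rounds on $u$, with bias $(-1)^{s+1}\epsilon_s$ and amplitude $a_s$. Since $K_s\epsilon_sa_s=1$, they move $u_1=u_2$ from $1$ to $e$ or from $e$ to $1$. On the $j$th of these $4K_s$ legs, both $v$-components of $b$ are $-q_s/h_{s,j}$, so that $v_1=v_2$ rises from $h_{s,j-1}$ to $h_{s,j}$. Each leg has tick $2^{s+3}q_s$.
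\item[III.] Perform one leg with tick $2^{-s}$, on which only $c$ moves.
\end{itemize}
The ticks of stage $s$ add up to at most
\[
\frac{16a_s'\sqrt{V_{s-1}}}{1-e^{-\epsilon_sa_s'/2}}+4K_s2^{s+3}q_s+2^{-s}
\leq512\cdot4^{-s}+289\cdot2^{-s}.
\]
So $c$ increases to a finite limit $c_\infty$, and the path is bounded. At the ends of the odd and even stages, it tends respectively to $(e,e,0,0,c_\infty)$ and to $(1,1,0,0,c_\infty)$.

\emph{Verification of \eqref{e:cut}.}
Fix a leg $k$ in stage $s$. Write
\[
\pair{b_k}{z(t)-z(k)}=E_u(t)+E_v(t)-\tau_k\big(c(t)-c(k)\big),
\]
where $E_u$ and $E_v$ are the contributions of the two pairs. We claim that
\begin{equation}
\label{e:half}
(\forall t\geq k)\quad E_u(t)+E_v(t)\leq\tfrac12\tau_k\big(c(t)-c(k)\big).
\end{equation}
Since $c(t)-c(k)\geq\tau_{k+1}\min\{t-k,1\}$, this gives \eqref{e:cut} with $\delta_k=\tau_k\tau_{k+1}/2$. In phase III and on the rests of phase I, $E_u=E_v=0$. Two cases remain.

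Suppose that leg $k$ is active in a round of level $h$ of phase I. Then $E_u=0$, and $E_v=0$ on the following rest $[k,k+1]$. By the choice of the integers $K_s'$, the product of amplitude and level is nonincreasing along all the rounds on $v$. Outside of these rounds, $v_1=v_2$. Hence $|v_1-v_2|\leq3a_s'h$ from time $k$ on. For $t\geq k+1$, it follows that
\[
E_v(t)\leq6(a_s')^2h\leq\tfrac12\tau_k\tau_{k+1}\leq\tfrac12\tau_k\big(c(t)-c(k)\big).
\]

Suppose that leg $k$ is the $j$th leg of phase II. Then
\[
E_v(t)=-\frac{q_s}{h_{s,j}}\big(v_1(t)+v_2(t)-2h_{s,j}\big).
\]
So $E_v\leq2q_s$ at all times, and $E_v\leq0$ from time $k$ to the end of stage $s$. From time $k$ on, $|u_1-u_2|\leq3ea_s\leq9a_s$, and so $E_u\leq18a_s^2=2q_s$. If the leg is a rest, then $E_u=0$. If it is active, then $E_u=0$ on $[k,k+1]$, while from time $k+1$ to the end of the stage $v_1=v_2\geq h_{s,j+1}\geq2h_{s,j}$, and so $E_v\leq-2q_s$. In both cases, $E_u+E_v\leq0$ until the end of the stage. Afterwards, phase III ensures that $c(t)-c(k)\geq2^{-s}$, and therefore
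\[
E_u(t)+E_v(t)\leq4q_s\leq\tfrac12\tau_k\big(c(t)-c(k)\big).
\]
This proves \eqref{e:half}.

The bounds used for large $t$ remain valid when $z(t)$ is replaced by $(1,1,1,1,c_\infty)$. By Lemma~\ref{l:path}(ii), this point minimizes the function $\varphi$ provided by that lemma.

\emph{The kernels.}
Take $(x_n)_{n\in\NN}$ as in Remark~\ref{r:path}. It contains all the points $z(k)$, and so (iii) holds. A weight has to differ from $1$ only on the third leg of a round, and that leg is preceded and followed by a rest of the pair concerned. During a rest, the weights of the pair are at our disposal. We move them monotonically to their next prescribed values, subject to $|\ln w_{n+1,p}-\ln w_{n,p}|\leq\ln(1+\eta_n)$. Since $\sum_n\ln(1+\eta_n)=+\infty$, this is completed within the rest if its number of steps $N_k$ is large enough in terms of $N_1,\ldots,N_{k-1}$, which Lemma~\ref{l:path} permits. This gives (ii). During stage $s$, all weights lie in $[(1+\epsilon_s)^{-1},(1-\epsilon_s)^{-1}]$, which gives (i).
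\end{proof}

The same lemma shows that Condition~\ref{c:Q} cannot be dropped, even for a fixed separable kernel.

\begin{proposition}
\label{p:inf}
Let $\vartheta$ be a kernel on $\RPP$ of class $C^2$ such that $\vartheta''>0$ and $\int_0^1\sqrt{\vartheta''}=+\infty$, and set $f\colon(u,v)\mapsto\vartheta(u)+\vartheta(v)$. Then there are a Lipschitz convex function $\varphi\colon\RR^2\to\RR$ with a minimizer in $\RP^2$, and a bounded sequence $x_{n+1}=\prox_\varphi^fx_n$ of infinite length.
\end{proposition}
\begin{proof}
The map $S\colon v\mapsto\int_v^1\sqrt{\vartheta''}$ is a bijection from $\left]0,1\right]$ onto $\RP$. Cut $\RP$ into consecutive intervals of nonincreasing lengths $4h_s\leq1$, on each of which $\vartheta''\circ S^{-1}$ varies by a factor of at most $4$. Then $\sum_sh_s=+\infty$. Choose $\sigma\in\left]0,1\right]$ with $\sigma^2\max_{[1,2]}\vartheta''\leq1/4$.

Define a path from $(1,1)$, with unit weights, that uses four legs for the $s$th interval. On each of them $S(v)$ increases by $h_s$. Meanwhile $u$ goes from $1$ to $1+\sigma h_s$, rests, returns to $1$, and rests. Let leg $k$ be one of these four, and write $b_k=(b_u,b_v)$, so that $b_v>0$. The term $b_u(u(t)-u(k))$ vanishes if the leg is a rest or if $t\in[k,k+1]$. Otherwise it is at most $h_s^2/4$, whereas $b_v(v(k)-v(k+1))\geq h_s^2/2$. Hence
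\[
(\forall t\geq k)\quad\pair{b_k}{z(t)-z(k)}\leq-\tfrac12b_v\big(v(k)-v(t)\big),
\]
which implies \eqref{e:cut}. Lemma~\ref{l:path} and Remark~\ref{r:path} give a bounded proximal sequence of length at least $2\sigma\sum_sh_s$. Its cluster points minimize $\varphi$ by Lemma~\ref{l:path}(ii).
\end{proof}

Proposition~\ref{p:inf} applies when $\vartheta''(\xi)=(\xi\ln\xi)^{-2}$ near $0$. Such a kernel is Legendre and continuous on $\RP$, so continuity up to the boundary does not ensure finite length.

\section{Applications}
\label{s:4}

\subsection{Variable Bregman proximal algorithms}
\noindent
The iteration below is the Bregman forward-backward method \cite{BBT17,Ngu17}. For $\psi=0$, it is the variable Bregman proximal point algorithm of \cite[Section~4.1]{Ngu16}. We allow all the minimizers to lie on the boundary of $U$.

\begin{theorem}
\label{t:fb}
Let $f$ and $(f_n)_{n\in\NN}$ be as in Theorem~\ref{t:main}, with \textup{(a)} or \textup{(b)}. Let $\varphi\in\Gamma_0(\RR^m)$, let $\psi\in\Gamma_0(\RR^m)$ be finite and differentiable on $U$, and set $\Phi=\varphi+\psi$. Let $(\gamma_n)_{n\in\NN}$ be in $\RPP$, and let $(x_n)_{n\in\NN}$ be a sequence in $U$ such that, for every $n\in\NN$,
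\begin{equation}
\label{e:fb}
\begin{cases}
\nabla f_n(x_n)-\gamma_n\nabla\psi(x_n)-\nabla f_n(x_{n+1})\in\gamma_n\partial\varphi(x_{n+1}),\\
\gamma_nD^\psi(x_{n+1},x_n)\leq D^{f_n}(x_{n+1},x_n).
\end{cases}
\end{equation}
Then the following hold:
\begin{enumerate}
\item $(x_n)_{n\in\NN}$ is self-contracted relative to $(f_n)_{n\in\NN}$. Thus \eqref{e:main} holds with zero errors, and its constant is independent of $\varphi$, $\psi$, and $(\gamma_n)_{n\in\NN}$.
\item Suppose that $\Phi$ attains its infimum over $\overline U$. Then $(x_n)_{n\in\NN}$ has finite length.
\item Suppose, in addition, that $\sum_n\gamma_n=+\infty$. Then the limit of $(x_n)_{n\in\NN}$ minimizes $\Phi$ over $\overline U$.
\end{enumerate}
\end{theorem}
\begin{proof}
We recall the standard descent estimate. Let $z\in\overline U\cap\dom\Phi$. By Lemma~\ref{l:basic}(i) and \eqref{e:var}, $f_n(z)$ is finite. The inclusion in \eqref{e:fb} gives
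\begin{multline*}
\gamma_n\big(\varphi(x_{n+1})-\varphi(z)\big)\leq D^{f_n}(z,x_n)-D^{f_n}(z,x_{n+1})-D^{f_n}(x_{n+1},x_n)\\
+\gamma_n\pair{z-x_{n+1}}{\nabla\psi(x_n)}.
\end{multline*}
By convexity, $\psi(x_{n+1})-\psi(z)\leq D^\psi(x_{n+1},x_n)-\pair{z-x_{n+1}}{\nabla\psi(x_n)}$. Hence
\begin{equation}
\label{e:desc}
\gamma_n\big(\Phi(x_{n+1})-\Phi(z)\big)\leq D^{f_n}(z,x_n)-D^{f_n}(z,x_{n+1}).
\end{equation}

(i): Taking $z=x_n$ in \eqref{e:desc} shows that $(\Phi(x_n))_{n\geq1}$ is nonincreasing. Taking $z=x_l$ with $l>n$ then gives \eqref{e:SC}.

(ii): Let $z$ minimize $\Phi$ over $\overline U$, and let $(g_n)_{n\in\NN}$ be as in \eqref{e:gn}. Then
\begin{equation}
\label{e:tel}
0\leq\frac{\gamma_n}{\beta\tau}\big(\Phi(x_{n+1})-\Phi(z)\big)\leq D^{g_n}(z,x_n)-D^{g_{n+1}}(z,x_{n+1}).
\end{equation}
So $(D^f(z,x_n))_{n\in\NN}$ is bounded. By Lemma~\ref{l:basic}(iii), $(x_n)_{n\in\NN}$ is bounded, and Theorem~\ref{t:main} applies.

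(iii): Summing \eqref{e:tel} shows that $\Phi(x_n)\downarrow\Phi(z)$. We conclude by lower semicontinuity.
\end{proof}

Together with Theorem~\ref{t:div}, this determines which bounds on the variation of entropic kernels guarantee convergence.

\begin{corollary}
\label{c:dich}
Let $m\geq5$, let $f$ be the Boltzmann--Shannon entropy on $U=\RPP^m$, and let $(\eta_n)_{n\in\NN}$ be in $\RP$. Consider all the sequences $x_{n+1}=\prox_\varphi^{f_n}x_n$, where $x_0\in U$, $\varphi\in\Gamma_0(\RR^m)$, $U\cap\Argmin\varphi\neq\varnothing$, and $(f_n)_{n\in\NN}$ are separable Legendre kernels on $U$ that satisfy \eqref{e:var} with $\alpha=1/2$ and $\beta=2$. Then the following are equivalent:
\begin{enumerate}
\item $\sum_n\eta_n<+\infty$.
\item All of these sequences have finite length.
\item All of these sequences converge.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{t:fb} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. If (i) fails, apply Theorem~\ref{t:div} and append $m-5$ coordinates on which $\varphi$ does not depend.
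\end{proof}

\begin{corollary}
\label{c:power}
Let $m\geq2$, let $q\geq1$, let $\vartheta$ be a kernel on $\RPP$ with $\vartheta''(\xi)=\xi^{-q}$, and set $f\colon(\xi_p)_p\mapsto\sum_p\vartheta(\xi_p)$. Consider all the sequences $x_{n+1}=\prox_\varphi^fx_n$, where $\varphi\colon\RR^m\to\RR$ is convex and has a minimizer in $\RP^m$. They all have finite length if and only if $q<2$.
\end{corollary}
\begin{proof}
Use Example~\ref{ex:Q}(i) and Theorem~\ref{t:fb} if $q<2$, and Proposition~\ref{p:inf} if $q\geq2$.
\end{proof}

\subsection{Multiplicative algorithms on the simplex}
\noindent
In this section, $f$ is the Boltzmann--Shannon entropy on $\RPP^m$, and $\Delta$ is the set of strictly positive probability vectors in $\RR^m$. On $\Delta$, $D^f$ is the Kullback--Leibler divergence. We obtain a bound on the total movement of two classical algorithms which is independent of the data of the problem.

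\begin{corollary}
There is a constant $C_m$, depending only on $m$, with the following property. Let $x_0\in\Delta$, and let $(x_n)_{n\in\NN}$ be generated in one of the following ways:
\begin{enumerate}
\item \textup{(Exponentiated gradient)} $\psi\colon\RR^m\to\RR$ is convex and differentiable, $\Lambda>0$, $\|\nabla\psi(x)-\nabla\psi(y)\|_\infty\leq\Lambda\|x-y\|_1$ on $\Delta$, $0<\gamma_n\leq1/\Lambda$, and $x_{n+1}\in\Delta$ is proportional to $(x_{n,p}\exp(-\gamma_n\partial_p\psi(x_n)))_p$.
\item \textup{(EM algorithm)} $M$ is a nonnegative matrix with $m$ columns, each of sum $1$, and with no zero row, $b$ is a strictly positive probability vector, and $x_{n+1}=Tx_n$, where
\[
(Tx)_p=x_p\sum_i\frac{M_{ip}b_i}{(Mx)_i}.
\]
\end{enumerate}
Then
\begin{equation}
\sum_{n\in\NN}\|x_{n+1}-x_n\|_1\leq C_m\sqrt{\max_p\ln(1/x_{0,p})}.
\end{equation}
\end{corollary}
\begin{proof}
On $\Delta$, we have Pinsker's inequality $\|x-y\|_1^2\leq2D^f(x,y)$, and $D^f(\cdot,x_0)\leq\max_p\ln(1/x_{0,p})$. By Theorem~\ref{t:main}, it remains to check that the sequence is self-contracted relative to $f$.

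(i): Let $\varphi$ be the indicator function of the hyperplane $\sum_p\xi_p=1$. Then \eqref{e:fb} holds with $f_n=f$, by Pinsker's inequality, and Theorem~\ref{t:fb}(i) applies.

(ii): Set $\Phi\colon x\mapsto-\sum_ib_i\ln(Mx)_i$. The map $T$ sends $\Delta$ into itself, and $(\Phi(x_n))_{n\in\NN}$ is nonincreasing \cite{CT84,VSK85}. As in \cite{CT84}, the log-sum inequality gives, for $x,z\in\Delta$,
\begin{align*}
D^f(Tz,Tx)&\leq\sum_{i,p}\frac{b_iM_{ip}z_p}{(Mz)_i}\ln\frac{z_p(Mx)_i}{x_p(Mz)_i}\\
&=D^f(Tz,x)-D^f(Tz,z)+\Phi(z)-\Phi(x).
\end{align*}
Taking $x=x_n$ and $z=x_{l-1}$ with $l>n$ gives \eqref{e:SC} with zero errors.
\end{proof}

\end{document}
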